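# Local Resistance Distance Computation without the Condition Number, and Sharp Localization of Electric Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case cost of estimating one resistance distance locally grows linearly with the condition number $\kappa$ of the graph. We ask how many edges of one graph can be hard at the same time, and find that the answer does not involve $\kappa$. On any graph with $m$ edges, a deterministic algorithm with $O(Q)$ queries has error above $\epsilon$ on fewer than $2m/(Q\epsilon)$ edges. This is optimal up to a constant, even for randomized algorithms. For algorithms that read $k-1$ adjacency lists and never overestimate, the minimax total error on $n$-vertex weighted graphs is exactly $n/k-1$.

The identity behind these results also gives a dimension-free localization inequality for electric flows. In every weighted graph, fewer than $2m/\tau$ off-diagonal entries of the transfer current matrix have absolute value at least $\tau$, and the constant 2 is optimal. The inequality improves the bound on the norm of the entrywise absolute matrix from $2\ln n$ to $\ln n+1.31$. This leading constant cannot be lowered below $0.96$.

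## 1 Introduction

Resistance distance (RD) measures how well two vertices are connected. On edges, it gives spanning tree marginals and the sampling probabilities used in spectral sparsification. A local algorithm tries to estimate it from a small part of the graph.

Yang et al. [1] proposed two RD algorithms, the global Lanczos Iteration and the local Lanczos Push. They also proved that constant absolute error requires $\Omega(\kappa)$ queries. Cui, Wei and Yang [2] have since determined the worst-case query complexity up to logarithms, and linear dependence on $\kappa$ is the truth.

Two features of [1] suggest that the worst case is unrepresentative. First, its lower bound concerns a single edge, a bridge between two expanders. Its experiments average over queries and succeed with small budgets even when $\kappa>10^4$. Second, Lanczos Push relies on an electrical computation staying sparse, yet the quantities $C_1,C_2$ that measure this sparsity are bounded only by powers of the graph size.

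This leads to the following question: **how many edges of an arbitrary graph can be hard for a local algorithm, and how sparse is the electric flow of a typical edge?** We answer both parts with no assumption on the spectrum.

- Error $\epsilon$ on all but an $\eta$ fraction of the edges costs $\Theta(1/(\epsilon\eta))$ queries. For algorithms that never overestimate, we find the exact minimax error (Sections 3 and 5).
- Electric flows satisfy a sharp inequality with no dependence on $n$. It strengthens the localization theorems of Schild, Rao and Srivastava [4] and of Gurel-Gurevich, Nachmias and Sachdeva [5] (Section 4).
- After $k$ steps, Lanczos Iteration has mean error below $4/k$ over the edges of any unweighted graph. For random vertex pairs, $\kappa$ can be replaced by an average of inverse eigenvalues (Section 6).

The closest earlier technique is the $\ell_1$-regularized resistance of Li and Yang [6], discussed in Section 2.2. All results here are theoretical.

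## 2 Preliminaries

### 2.1 Notations and Concepts

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices, $m$ edges and weights $w_e>0$. Write $A$ for its adjacency matrix, $D=\mathrm{diag}(d_v)$ for its degree matrix, and $L=D-A$. The eigenvalues of $\mathcal L=D^{-1/2}LD^{-1/2}$ are $0=\mu_1<\mu_2\le\dots\le\mu_n\le2$, and $\kappa=2/\mu_2$. We write $\|x\|_L^2=x^\top Lx$ and $x(S)=\sum_{v\in S}x(v)$.

For a pair $s,t$, put $b=\mathbf e_s-\mathbf e_t$. The potential is $\phi=L^\dagger b$ and the RD is $r(s,t)=b^\top L^\dagger b$. For an arbitrarily oriented edge $e$ we write $b_e$ and $r(e)$. Foster's theorem [10] states that $\sum_e w_er(e)=n-1$.

For $S\subsetneq V$, the principal submatrix $L_{SS}$ has an entrywise nonnegative inverse. Let $M_S$ be this inverse, padded with zeros.

**Definition 2.1.** The *wired potential* is $\phi_S=M_Sb$, and the *wired resistance* is $r_S(s,t)=b^\top M_Sb$.

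Thus $r_S$ is the resistance after all vertices outside $S$ are merged. It depends only on the adjacency lists of $S$. Since $M_SLM_S=M_S$,
$$r(s,t)-r_S(s,t)=\|\phi-\phi_S\|_L^2\ge0.\tag{1}$$

**Definition 2.2.** The *transfer current matrix* is $Y_{ef}=\sqrt{w_ew_f}\,b_e^\top L^\dagger b_f$. We put $Z=I-Y$ and write $|Y|$ for the entrywise absolute value of $Y$.

The matrix $Y$ is an orthogonal projection of rank $n-1$. In an unweighted graph, its row $e$ is the unit electric flow between the endpoints of $e$.

An algorithm receives $s,t$. On unweighted graphs, a *query* is a degree, neighbor or random-vertex query, as in [1]. On weighted graphs we count the adjacency lists read, where a list includes its weights.

### 2.2 Existing Methods and Their Limits

Table 1 summarizes the relevant bounds, with $d=\min\{d_s,d_t\}$.

| Method | Error at most $\epsilon$ on | Cost |
|---|---|---|
| Lanczos Iteration [1] | any pair | $O(\sqrt\kappa\, m\log(\kappa/\epsilon))$ time |
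| Lanczos Push [1], under an assumption | any pair | $\tilde O(\kappa^{2.75}C_1C_2/\epsilon)$ time |
| Cui, Wei and Yang [2] | any pair | $\tilde\Theta(\min\{m,\kappa\epsilon^{-2/3},\kappa^3(\epsilon d)^{-2}\})$ queries |
| Sections 3 and 5 | all but $\eta m$ edges | $\Theta(1/(\epsilon\eta))$ queries |

*Table 1: Bounds for RD estimation.*

**Regularized potentials.** Li and Yang [6] use $\ell_1$-regularized single-source potentials to split RD into a sparse part and a residual energy, within a global algorithm for counting spanning trees. Our deterministic estimator uses potentials of the same kind. We claim no priority for these potentials or for controlling their residual on average. Our sharp bounds rest on writing the estimator as an average of wired resistances, for arbitrary vertex capacities.

**Flow localization.** The bound $\||Y|\|_{2\to2}=O(\log^2n)$ is due to [4], and [5] improved it to $2\ln n$. By Markov's inequality, $O(m\log n/\tau)$ entries then have absolute value at least $\tau$. The logarithm is necessary in the norm bound. We show that it is unnecessary in the count.

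## 3 A Sandpile Push Method

### 3.1 The Algorithm

Give each vertex a capacity $c(v)\ge0$, with $c(V)\ge1$. Starting from a probability vector $\sigma$, each overfull vertex passes its excess to its neighbors. This process is the divisible sandpile [7], also known as $\ell_2$ flow diffusion [8]. The following active-set procedure, which goes back to Chandrasekaran [9], computes its limit.

> **Algorithm 1: Settle$(\sigma,c)$**
> 1. Set $S=\emptyset$, $u=0$ and $\rho=\sigma$.
> 2. While some $v\notin S$ has $\rho(v)>c(v)$, add the least such $v$ to $S$, and set $u=M_S(\sigma-c)$ and $\rho=\sigma-Lu$.
> 3. Return $S,u,\rho$.

Call $u$ *stable for* $\sigma$ if $\min_v u(v)=0$ and $\rho=\sigma-Lu$ satisfies $\rho\le c$ and $u^\top(c-\rho)=0$.

**Lemma 3.1 (Output guarantee).** Algorithm 1 returns the unique stable vector for $\sigma$, with $\rho\ge0$ and $c(S)<1$. If $\sigma$ is supported on the endpoints of an edge, then $S$ is empty or connected. Any two stable vectors, possibly for different sources, satisfy
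$$(\rho-\rho')^\top(u-u')\ge0.\tag{2}$$

Sandpile Push has two versions.

- **Randomized.** Draw $\theta$ uniformly from $[0,1]$. Let $S_\theta$ be the set returned for $\sigma_\theta=\theta\mathbf e_s+(1-\theta)\mathbf e_t$. Output $r_{S_\theta}(s,t)$.
- **Deterministic.** Let $u_v$ be the vector returned for $\mathbf e_v$. Output $\hat r(s,t)=b^\top(u_s-u_t)$.

**A running example.** Take the triangle $\{1,2,3\}$ with a pendant edge $(1,4)$, as in [1], and let $c\equiv1/3$. Then
$$u_1=\tfrac29\mathbf e_1,\quad u_2=\tfrac13\mathbf e_2,\quad u_3=\tfrac13\mathbf e_3,\quad u_4=\tfrac16\mathbf e_1+\tfrac56\mathbf e_4.$$
On the edges $(1,2),(1,3),(2,3),(1,4)$, the estimates are $\frac59,\frac59,\frac23,\frac89$. The true values are $\frac23,\frac23,\frac23,1$, so the total error is $\frac13$. The next theorem shows that every connected four-vertex graph gives this same total.

### 3.2 Analysis of the Algorithm

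**Theorem 3.2 (Error identity).** For every pair, $\hat r(s,t)=\mathbb E_\theta\, r_{S_\theta}(s,t)\le r(s,t)$. Moreover,
$$\sum_{e\in E}w_e\big(r(e)-\hat r(e)\big)=\sum_{v\in V}\min\{c(v),1\}-1.$$

**Corollary 3.3.**

(i) Let $1\le k\le n$ be an integer and $c\equiv1/k$. The randomized version reads at most $k-1$ lists and never overestimates. On every weighted graph, its expected total error, weighted by $w_e$, is exactly $n/k-1$.

(ii) Let $G$ be unweighted, $1\le Q\le2m$ and $c(v)=d_v/Q$. The deterministic version uses $O(Q)$ queries and $O(Q^3)$ arithmetic operations. Its mean error over the edges is below $2/Q$. For every $\epsilon>0$, fewer than $2m/(Q\epsilon)$ edges have error above $\epsilon$.

If $Q>2m$, a graph search reads the whole graph within $O(Q)$ queries.

**Understanding the result.** The graph determines which edges receive the error, but the capacities alone determine its total. The bridge in [1] takes a constant amount of that total, so only $O(m/Q)$ edges can be equally hard.

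## 4 A Sharp Localization Inequality

By (1), an accurate wired resistance forces most of the flow's energy onto edges touching $S$. We use this on a fine subdivision of $G$, with capacity spread along the edges. Passing to the limit removes all dependence on degrees.

**Theorem 4.1.** Let $G$ be any connected weighted graph.

(i) For an integer $1\le\ell\le m$, let $Z^{(\ell)}$ keep the $\ell$ entries of largest absolute value in each row of $Z$. Then
$$\|Z-Z^{(\ell)}\|_F^2\le m/\ell-1.$$

(ii) For all $x,y\in\mathbb R^E$ with $\|x\|_2\|y\|_2\ge1$,
$$\sum_{e,f\in E}\min\{Z_{ef}^2,\;x_e^2y_f^2\}\le2\|x\|_2\|y\|_2-1.\tag{3}$$

Since $|Z_{ef}|=|Y_{ef}|$ for $e\ne f$, this has the following consequences for electric flows.

**Corollary 4.2.**

(i) Let $F,F'\subseteq E$ be nonempty and $\tau>0$. Fewer than $2\sqrt{|F||F'|}/\tau$ pairs $(e,f)\in F\times F'$ with $e\ne f$ have $|Y_{ef}|\ge\tau$.

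(ii) For every $p>1$, $\;\frac1m\sum_{e\ne f}|Y_{ef}|^p\le 2p/(p-1)$.

(iii) $\||Y|\|_{2\to2}\le\ln(n/2)+2<\ln n+1.31$.

In an unweighted graph, the flow of a random edge therefore sends current at least $\tau$ through fewer than $2/\tau$ other edges in expectation, however large the graph is.

**Proposition 4.3 (Sharpness).** The coefficient 1 of $m/\ell$ in Theorem 4.1(i) is optimal, as is the coefficient 2 in (3) and in Corollary 4.2(i). For all large even $n$, some cubic graph has
$$\||Y|\|_{2\to2}\ge\frac1m\sum_{e,f}|Y_{ef}|\ge\frac{2}{3\ln2}\ln n-O(\log\log n),$$
where $2/(3\ln2)>0.96$.

## 5 Lower Bounds

Corollary 3.3(i) is exactly optimal among algorithms that return certified lower estimates.

**Theorem 5.1.** Let $1\le k\le n$. Suppose that, on every connected weighted $n$-vertex graph and for every outcome of its coins, an algorithm reads at most $k-1$ lists and does not overestimate RD. Then its total error over the edges of the unit-weight $n$-cycle is at least $n/k-1$.

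Allowing errors of both signs gains at most a constant factor over Corollary 3.3(ii). To show this, we modify the edge-switching construction of Cai, Chen and Peng [3], which is also used in [1]. We stretch its bridge into a path of length $\Theta(1/\epsilon)$, so that one hidden switch affects many edges.

**Theorem 5.2.** There is a constant $c_0>0$ with the following property. For every $\epsilon\in(0,c_0]$ and every randomized algorithm making at most $Q$ queries, there are arbitrarily large connected unweighted graphs of maximum degree 5 on which the expected number of edges with error above $\epsilon$ is at least
$$c_0\,m\min\{1,\,1/(Q\epsilon)\}.$$

Hence, for small $\epsilon$ and $\eta$, error $\epsilon$ on all but an $\eta$ fraction of the edges has query complexity $\Theta(1/(\epsilon\eta))$. Mean error $\epsilon$ has query complexity $\Theta(1/\epsilon)$.

## 6 Case Study: Lanczos Iteration and Random Pairs

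In this section $G$ is unweighted. Let $r_k(s,t)$ be the output of $k$ steps of Lanczos Iteration [1]. In variational form, with $x=D^{-1/2}b$,
$$r_k(s,t)=\max\{2x^\top z-z^\top\mathcal Lz:\ z\in\mathrm{span}(x,\mathcal Lx,\dots,\mathcal L^{k-1}x)\}.\tag{4}$$
The worst-case guarantee in [1] uses $k=O(\sqrt\kappa\log(\kappa/\epsilon))$. On an average edge, $O(1/\epsilon)$ steps suffice.

**Theorem 6.1.** For every $k\ge1$, $\;0\le\frac1m\sum_e\big(r(e)-r_k(e)\big)<4/k$.

The experiments in [1] use random vertex pairs. For pairs sampled by degree, we obtain a bound in terms of
$$\bar\kappa_N=\frac1N\sum_{i=2}^{N+1}\frac2{\mu_i}\in[1,\kappa].$$
This is much smaller than $\kappa$ when only a few eigenvalues are small.

**Theorem 6.2.** In the setting of Corollary 3.3(ii), draw $s,t$ independently with probabilities proportional to degree. With $N=\min\{n-1,\lceil m/Q\rceil\}$,
$$\mathbb E\,[r(s,t)-\hat r(s,t)]\le\bar\kappa_N(\ln Q+4)/Q.$$

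## 7 Related Work

**Local RD estimation.** Random-walk estimators were developed by Peng et al. [11], and the sharp worst-case query bounds are in [2]. Faster push procedures for PageRank appear in [2, 16]. They may reduce the arithmetic cost of Algorithm 1, which we have not optimized.

**Averaged bounds without expansion.** Lyons and Oveis Gharan [12] bound the number of small eigenvalues of an arbitrary graph and use this to estimate the normalized logarithm of the spanning tree count locally. Such eigenvalue bounds offer another route to the order $1/k$ in Theorem 6.1. Stopping an exploration after $k$ vertices at total error $n/k$ has a combinatorial predecessor in the component-counting algorithm of Chazelle, Rubinfeld and Trevisan [13].

## 8 Conclusion

With $Q$ queries, at most an $O(1/(Q\epsilon))$ fraction of the edges of any graph remain hard at error $\epsilon$, and this is tight. The same analysis gives a sharp, dimension-free localization inequality for electric flows. Two questions remain open here. One is the exact leading constant for $\||Y|\|_{2\to2}$, which lies between $0.96$ and $1$. The other is the typical-edge complexity when a bound on $\kappa$ is promised.

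## A Omitted Proofs

Sections A.6 and A.8 use the following standard fact [14, 15].

**Fact A.** There is $\gamma>0$ such that, for every even $n\ge4$, with probability at least $\gamma$ the cubic configuration model on $n$ vertices is simple and has second-smallest Laplacian eigenvalue at least $\gamma$.

### A.1 Proof of Lemma 3.1

We show by induction that $u\ge0$, $\rho\ge0$, $\rho=c$ on $S$, and $c(S)<1$. These hold initially. Note that $\rho(V)=1$ at all times.

Suppose $v$ is added, and let $S'=S\cup\{v\}$. Then $c(S')<\rho(S')\le1\le c(V)$. So $S'\ne V$ and $M_{S'}$ is defined. Since $u$ is supported in $S'$, we have $M_{S'}Lu=u$. The new vector is therefore
$$u'=M_{S'}(\sigma-c)=u+M_{S'}(\rho-c)=u+(\rho(v)-c(v))M_{S'}\mathbf e_v\ge0.$$
The new residual equals $c$ on $S'$, and equals $\sigma+Au'\ge0$ outside $S'$. This completes the induction.

At termination $\rho\le c$, and $u$ vanishes outside $S\neq V$. So $u$ is stable.

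An added vertex has positive residual, so it lies in the support of $\sigma$ or is adjacent to the current set. Every component of $S$ thus meets the support of $\sigma$, which gives the connectivity claim.

For two stable vectors,
$$(\rho-\rho')^\top(u-u')=u^\top(c-\rho')+u'^\top(c-\rho)\ge0,$$
which is (2). If the sources agree, the left side equals $-\|u-u'\|_L^2$, so $u-u'$ is constant. Both vectors have minimum 0, so they are equal. ∎

### A.2 Proof of Theorem 3.2

Fix a possible sequence of added vertices. The values of $\theta$ that produce it are described by affine inequalities, so they form an interval. Finitely many such intervals cover $[0,1]$.

On an interval with output set $S$, the stable vector is $M_S(\sigma_\theta-c)$. Stability is a closed condition and the stable vector is unique, so this formula also holds at the endpoints. The stable vector is therefore continuous and piecewise affine in $\theta$, with derivative $M_{S_\theta}b$. Hence
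$$u_s-u_t=\int_0^1M_{S_\theta}b\,d\theta.$$
Multiplying by $b^\top$ and using (1) proves the first claim.

Let $U$ have columns $u_v$, and let $\rho_v=\mathbf e_v-Lu_v$. Then
$$\sum_ew_e\hat r(e)=\sum_ew_eb_e^\top Ub_e=\mathrm{tr}(LU)=\sum_v\big(1-\rho_v(v)\big).$$
If $c(v)\ge1$, the run from $\mathbf e_v$ adds nothing and $\rho_v(v)=1$. Otherwise it adds $v$, and $\rho_v(v)=c(v)$. Subtracting from Foster's identity finishes the proof. ∎

### A.3 Proof of Corollary 3.3

In (i), $c(S)<1$ means $|S|\le k-1$, and only the lists of $S$ are read. Equation (1) and Theorem 3.2 give the remaining claims.

In (ii), $c(S)<1$ means $\sum_{v\in S}d_v<Q$. Each of the two runs reads these lists and the degrees of the vertices it sees, using $O(Q)$ queries. A run adds fewer than $Q$ vertices, and each addition updates $M_S$ by block inversion in $O(Q^2)$ operations. The errors are nonnegative and sum to at most $2m/Q-1$. Markov's inequality gives the count. ∎

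### A.4 Proof of Theorem 4.1

Fix a probability vector $\nu$ on $E$ and $\lambda\in(0,1]$. Define
$$\Psi_e=\min\Big\{\sum_f(1-a_f)Z_{ef}^2:\ a\in[0,1]^E,\ \sum_f\nu_fa_f\le\lambda\Big\}.$$
Both parts will follow from
$$\sum_e\Psi_e\le1/\lambda-1.\tag{5}$$

**Step 1: subdivision.** Form $G'$ by replacing each edge $f$ with a path of $N\ge2$ *segments*, each of weight $Nw_f$ and oriented like $f$. Let $Y'$ and $Z'$ be the matrices of Definition 2.2 for $G'$.

The matrix $Z$ is the orthogonal projection onto $\{z:\sum_f\sqrt{w_f}z_fb_f=0\}$. A vector in the corresponding space of $G'$ is constant along each path, and these constants satisfy the equations of $G$. So the space of $G'$ is the image of the space of $G$ under the isometry that assigns $z_f/\sqrt N$ to each segment of $f$. It follows that $Z'_{e'f'}=Z_{ef}/N$ for segments $e'$ of $e$ and $f'$ of $f$. In particular,
$$(Y'_{e'f'})^2=Z_{ef}^2/N^2\qquad\text{whenever }e'\ne f'.\tag{6}$$

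**Step 2: capacities.** Give each of the $N-1$ interior vertices of $f$ capacity $\nu_f/(\lambda(N-1))$. Give the original vertices capacity 0. The total capacity is $1/\lambda\ge1$.

Apply Theorem 3.2 in $G'$. For each segment $e'$, choose $\theta$ whose error is at most the mean over $\theta$. Let $S_{e'}$ be the resulting set, and put $\Delta_{e'}=w_{e'}\big(r(e')-r_{S_{e'}}(e')\big)$. Then
$$\sum_{e'}\Delta_{e'}\le1/\lambda-1.\tag{7}$$

**Step 3: energy outside the set.** Fix a segment $e'$ of $e$, and write $S=S_{e'}$. Let $a_f$ be the fraction of interior vertices of $f$ that lie in $S$. From $c(S)<1$ we get $\sum_f\nu_fa_f<\lambda$.

The set $S$ is empty or connected, so it meets the path of $f$ in at most two runs of consecutive vertices. A run with $j$ interior vertices touches at most $j+1$ segments of that path. Hence at least $N(1-a_f)-3$ segments of $f$ differ from $e'$ and have no endpoint in $S$.

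The wired potential vanishes at both ends of such a segment $f'$. By (1), that segment contributes $(Y'_{e'f'})^2$ to $\Delta_{e'}$. Using (6) and $\sum_fZ_{ef}^2=Z_{ee}\le1$,
$$\Delta_{e'}\ge\sum_f\big(N(1-a_f)-3\big)\frac{Z_{ef}^2}{N^2}\ge\frac{\Psi_e}N-\frac3{N^2}.$$
Summing over all $Nm$ segments and applying (7) gives $\sum_e\Psi_e\le1/\lambda-1+3m/N$. Letting $N\to\infty$ proves (5).

**Step 4: conclusions.** For (i), take $\nu$ uniform and $\lambda=\ell/m$. Then $\Psi_e$ is the squared norm of row $e$ of $Z-Z^{(\ell)}$.

For (ii), take $\nu_f=y_f^2/\|y\|_2^2$. If $a$ attains $\Psi_e$, then
$$\sum_f\min\{Z_{ef}^2,x_e^2y_f^2\}\le\sum_f\big[(1-a_f)Z_{ef}^2+a_fx_e^2y_f^2\big]\le\Psi_e+\lambda x_e^2\|y\|_2^2.$$
Sum over $e$ and use (5) with $\lambda=1/(\|x\|_2\|y\|_2)$. ∎

### A.5 Proof of Corollary 4.2

(i) If $\tau\sqrt{|F||F'|}<1$, the trivial bound $|F||F'|$ suffices. Otherwise apply (3) with $x=\sqrt\tau\,\mathbf 1_F$ and $y=\sqrt\tau\,\mathbf 1_{F'}$. Each counted pair contributes $\tau^2$ to the left side.

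(ii) All entries of $|Y|$ are at most 1. By (i) with $F=F'=E$,
$$\sum_{e\ne f}|Y_{ef}|^p\le\int_0^1p\tau^{p-1}\frac{2m}\tau\,d\tau=\frac{2mp}{p-1}.$$

(iii) Let $x,y$ be nonnegative unit vectors, and put
$$\Phi(\tau)=\sum_{e\ne f}\min\{Y_{ef}^2,\tau^2x_e^2y_f^2\}.$$
We always have $\Phi(\tau)\le\tau^2$ and $\Phi(\tau)\le\|Y\|_F^2=n-1$. For $\tau\ge1$, (3) gives $\Phi(\tau)\le2\tau-1$.

For $\alpha,\beta\ge0$, we have $\int_0^\infty\min\{\alpha^2,\tau^2\beta^2\}\tau^{-2}d\tau=2\alpha\beta$. Therefore
$$2\sum_{e\ne f}x_e|Y_{ef}|y_f=\int_0^\infty\frac{\Phi(\tau)}{\tau^2}d\tau\le1+\int_1^{n/2}\frac{2\tau-1}{\tau^2}d\tau+\frac{2(n-1)}n=2\ln\frac n2+2.$$
The diagonal adds at most 1 to $x^\top|Y|y$. ∎

### A.6 Proof of Proposition 4.3

**Complete graphs.** In $K_n$ we have $Y_{ef}=b_e^\top b_f/n$. Each row of $Z$ has diagonal entry $1-2/n$ and exactly $2(n-2)$ other nonzero entries, all equal to $\pm1/n$.

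For $\ell=n-1$, the left side of Theorem 4.1(i) is $m(n-2)/n^2=(1-1/n)(m/\ell-1)$. For $\tau=1/n$ and $F=F'=E$, the count in Corollary 4.2(i) is $(1-2/n)\,2m/\tau$. That corollary follows from (3), so all three coefficients are optimal.

**Cubic graphs.** Sample $G$ from the configuration model, and let $e$ be the edge containing a fixed half-edge. Non-backtracking walks from $e$ define a covering map from the cubic tree onto $G$. Measure depth in the tree from the nearer endpoint of the root edge. Put $J=\lfloor\log_2n-3\log_2\log_2n\rfloor$.

Define $g=\pm\frac13(2^{-j}-2^{-J})$ at depth $j\le J$, with the sign given by the side of the root edge. Let $g=0$ at greater depths. For $1\le j\le J$, each of the $2^{j+1}$ edges entering depth $j$ has gradient of size $2^{-j}/3$. These sizes sum to $2J/3$.

The tree Laplacian of $g$ is $b_{\rm root}-\xi$, where $\xi$ is supported at depths $0$ and $J$ and $|\xi|\le2^{-J}$. Let $\bar g$ and $\bar\xi$ be obtained by summing over the fibers of the covering map. This operation commutes with gradients and Laplacians, so $L\bar g=b_e-\bar\xi$.

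Two given tree vertices, or two given tree edges, within depth $J$ have the same image with probability $O(J^2/n)$. Indeed, exposing their two walks uses $O(J)$ pairings, and one of these must reach a vertex already seen. This has two consequences.

- $\mathbb E\|\bar\xi\|_2^2=O(2^{-J}+J^2/n)=O(2^{-J})$.
- The tree edges within depth $J$ that share an image with another such edge have expected total gradient size $O(J\cdot2^JJ^2/n)=O(1)$.

Both bounds concern nonnegative variables, so they survive conditioning on the event of Fact A. After conditioning, the gradient of $\bar g$ has expected $\ell_1$ norm at least $2J/3-O(1)$, and
$$\|L^\dagger b_e-\bar g\|_L^2=\bar\xi^\top L^\dagger\bar\xi\le\|\bar\xi\|_2^2/\gamma.$$
That gradient is supported on $O(2^J)$ edges. By Cauchy–Schwarz, its expected $\ell_1$ distance from the true flow on those edges is $O(1)$.

Hence $\mathbb E\sum_f|Y_{ef}|\ge2J/3-O(1)$. Averaging over the initial half-edge shows that some graph attains the claimed bound. ∎

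### A.7 Proof of Theorem 5.1

The case $k=n$ is trivial, so let $k<n$. Fix an edge $e$ of the cycle and a run of the algorithm. Consider the maximal path through $e$ all of whose interior vertices had their lists read. It has $j\le k$ edges and two distinct unread endpoints.

Add conductance $W$ between these endpoints. The run is unchanged, while $r(e)\to1-1/j$ as $W\to\infty$. The output is therefore at most $1-1/k$. On the cycle $r(e)=1-1/n$, so each of the $n$ edges has error at least $1/k-1/n$. ∎

### A.8 Proof of Theorem 5.2

By increasing $Q$, we may assume that it is an integer with $Q\ge1/\epsilon$.

**Construction.** By Fact A, there is a cubic graph on $8Q$ vertices in which all resistances are at most $R=2/\gamma$. By Dirac's theorem, its complement is Hamiltonian and so contains a perfect matching $F$, with $|F|=4Q$. Let $H$ be the cubic graph together with $F$.

A *block* consists of two copies of $H$ joined by a path of $\ell=\lfloor1/(4\epsilon)\rfloor$ edges. Chain any number of blocks together by bridges between copies of $H$, using distinct attachment vertices. The maximum degree is 5.

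Independently for each block, leave it *plain* with probability $1/2$. Otherwise choose $(p,q)\in F$ uniformly, and *switch* its copies $(p_1,q_1),(p_2,q_2)$ to $(p_1,q_2),(p_2,q_1)$. Keep all positions in the adjacency lists.

**The gap.** In a plain block, each path edge is a bridge and has resistance 1. In a switched block, Rayleigh monotonicity shows that the resistance between the ends of the path, with the path removed, is at most $2R+1$. Each path edge then has resistance at most
$$1-\frac1{\ell+2R+1}<1-2\epsilon,$$
provided $c_0<1/(8R+4)$.

**Indistinguishability.** Fix a path edge, all randomness of the algorithm and of its random-vertex queries, and all other blocks. Consider the run in which this edge's block is plain. Degree and random-vertex answers do not depend on the switch. Each neighbor answer changes for at most one element of $F$. So at least three quarters of the possible switches give the same output.

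If that output is within $\epsilon$ of 1, it fails on all those switches. Otherwise it fails on the plain block. The failure probability is thus at least $3/8$.

Each block accounts for at most $32Q+\ell+1\le34Q$ edges, of which $\ell\ge1/(8\epsilon)$ are path edges. The expected fraction of failing edges is therefore $\Omega(1/(Q\epsilon))$. Some graph in the distribution attains this expectation. ∎

### A.9 Proof of Theorem 6.1

By (4), $r-r_k$ is the minimum of $\|D^{1/2}\phi-z\|_{\mathcal L}^2$ over the Krylov space. It is nonnegative, and it vanishes if $k\ge n-1$. So assume $k<n-1\le m$, and put $Q=2k+1\le2m$.

Define a polynomial $q$ of degree $k$ by
$$q(2\sin^2\vartheta)=\frac{\sin Q\vartheta}{Q\sin\vartheta}.$$
Then $q(0)=1$, and on $[0,2]$ we have $|q(\mu)|\le1$ and $\mu q(\mu)^2\le2/Q^2$. The vector $(I-q(\mathcal L))\mathcal L^\dagger x$ lies in the Krylov space. Hence, for any $S\subsetneq V$,
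$$\sqrt{r-r_k}\le\|q(\mathcal L)D^{1/2}\phi\|_{\mathcal L}\le\|\phi-\phi_S\|_L+\frac{\sqrt2}Q\|D^{1/2}\phi_S\|_2.$$

Let $(s,t)$ be an edge, and take $S=S_\theta$ for $c(v)=d_v/Q$. By the maximum principle in the wired graph, all values of $\phi_S$, including 0, lie between $\phi_S(t)$ and $\phi_S(s)$. These two values differ by $r_S\le r\le1$. So $|\phi_S|\le1$ and $\|D^{1/2}\phi_S\|_2^2<Q$.

With (1), this gives $r-r_k\le2(r-r_{S_\theta})+4/Q$. Averaging over $\theta$ and the edges, Theorem 3.2 bounds the mean by $8/Q<4/k$. ∎

### A.10 Proof of Theorem 6.2

Put $y=u_s-u_t$, $\xi=\rho_s-\rho_t=b-Ly$ and $\Delta=r(s,t)-\hat r(s,t)$. Then $\Delta=\xi^\top L^\dagger b$. By Lemma 3.1,
$$|\xi(v)|\le d_v/Q\qquad\text{and}\qquad\xi^\top L^\dagger\xi=\Delta-\xi^\top y\le\Delta.$$

The matrix $W=I-\frac12LD^{-1}$ is column-stochastic. For any integer $h\ge0$, we have $b=\frac12L\sum_{i<h}D^{-1}W^ib+W^hb$. Put $B=\|W^hb\|_{L^\dagger}^2$. Since $\|W^ib\|_1\le2$,
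$$\Delta=\tfrac12\sum_{i<h}\xi^\top D^{-1}W^ib+\xi^\top L^\dagger W^hb\le h/Q+\sqrt{\Delta B}.$$
Hence $\Delta\le2h/Q+B$.

For pairs sampled by degree, $\mathbb E[D^{-1/2}bb^\top D^{-1/2}]$ is $1/m$ times the projection onto the range of $\mathcal L$. Therefore
$$\mathbb EB=\frac1m\sum_{i\ge2}\frac{(1-\mu_i/2)^{2h}}{\mu_i}\le\frac1m\sum_{i\ge2}\frac{e^{-h\mu_i}}{\mu_i}.$$

Choose $h=\lceil(\ln Q)/\mu_{N+1}\rceil\le\frac12\bar\kappa_N\ln Q+1$. Since $N\le3m/Q$, the first $N$ terms contribute at most $3\bar\kappa_N/(2Q)$. There are at most $m$ remaining terms, and together they contribute at most $\bar\kappa_N/(2Q)$. Thus
$$\mathbb E\Delta\le\frac{\bar\kappa_N\ln Q+2+2\bar\kappa_N}{Q}\le\frac{\bar\kappa_N(\ln Q+4)}Q.\qquad∎$$
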